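# Over-parameterization Makes the Noise of Stochastic Gradient Descent Heavy-Tailed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wu proved that the noise of stochastic gradient descent (SGD) aligns with the curvature in every direction, on the whole landscape of a linear model, once there are $n\gtrsim d^2$ samples in dimension $d$. We ask what happens when $n$ is proportional to $d$, at the points that SGD actually visits. For linear regression with Gaussian inputs, we show that SGD turns Gaussian residuals into a power law. After order $\log n$ epochs, the $k$-th largest residual is $(n/k)^{1/\kappa}$ times the root mean square, up to arbitrarily small powers of $n$. We identify the dimension-free index $\kappa$, prove that it always exceeds $2$, and determine when it is finite. For a convergent learning rate, it is finite exactly when the model is over-parameterized. During escape from a minimum, it is always finite. Consequently, the noise in the worst direction exceeds the level predicted by the curvature by a factor $n^{2/\kappa}$, although almost all eigen-directions of the Hessian remain aligned.

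## 1 Introduction

Consider SGD on the square loss $\mathcal L(\theta)=\frac1{2n}\sum_i r_i(\theta)^2$, where $r_i(\theta)=x_i^\top\theta-y_i$:
$$\theta_{m+1}=\theta_m-\eta\, r_{i_m}(\theta_m)\,x_{i_m}.\tag{1}$$
The indices $i_m$ are independent and uniform on $[n]$. The second moment of the stochastic gradient and the Hessian are
$$\Sigma(\theta)=\frac1n\sum_i r_i(\theta)^2x_ix_i^\top,\qquad G=\frac1n\sum_i x_ix_i^\top .$$
Replacing each $r_i^2$ by its average gives the approximation $\Sigma\approx2\mathcal LG$ of [2]. Its accuracy depends on how evenly the samples share the loss.

**Alignment on the landscape.** Wang and Wu [1] measure this accuracy in a direction $v$ by
$$g(\theta;v)=\frac{v^\top\Sigma(\theta)v}{2\mathcal L(\theta)\,v^\top Gv}.$$
They show that $g$ is of order one for all $\theta$ and $v$ when $n\gtrsim d^2$. They also note that the region explored by SGD matters more than the whole landscape. Their experiments, performed at random parameters, find good alignment along the eigenvectors of $G$ even when $n=d/8$.

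**Alignment on the trajectory.** When $n$ is proportional to $d$, the value of $\sup_vg(\theta;v)$ is of order $\log n$ at a random point and of order $n$ at the worst point. Since SGD reuses its data, its iterates need not resemble either. This leads to our question: *how large does SGD make its own worst-direction noise?*

### 1.1 Our contribution

Let $n/d\to\gamma\neq1$, and scale the inputs so that the stability threshold is $\eta=2$.

- We define an index $\kappa$ through a random process attached to a single sample. We prove that $\kappa>2$, and that $\kappa<\infty$ exactly when $\eta>2$, or when $\eta<2$ and $\gamma<1$ (Theorem 3.3).

- We prove matching upper and lower bounds showing that the residuals of one run of SGD follow a power law with index $\kappa$, up to and including the largest residual (Theorem 4.1).

- We deduce that $\sup_vg\approx n^{2/\kappa}$. In the over-parameterized case, the noise has a power-law spectrum although the nonzero eigenvalues of the Hessian are all comparable (Theorem 5.1).

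For example, take isotropic inputs with $n=d/8$, as in [1, Figure 2(a)], and $\eta=1$. Then $2<\kappa<2.44$, and $\sup_vg$ grows beyond $n^{0.81}$ while the loss converges to zero. Under gradient descent (GD), it stays of order $\log n$.

### 1.2 Other related work

**Noise geometry.** Alignment is linked to the selection of flat minima in [3]. Power-law spectra of the gradient covariance are reported for neural networks in [9], and departures from proportionality between noise and curvature are studied in [10]. Our result gives a setting in which the algorithm provably creates a power-law spectrum.

**Heavy tails.** Heavy-tailed gradient noise was reported in [4]. The theory in [5, 6], based on Kesten's theorem [7], explains heavy tails of the stationary distribution of the iterate; see [8] for the multi-pass case. That distribution describes variation between runs, and it degenerates when SGD converges to an interpolating solution. We study variation between samples at one iterate of one run. Our equation for $\kappa$ is of Kesten's type. The closest analogue we know is the mean-field wealth model of Bouchaud and Mézard [14, 15], where multiplicative noise and redistribution produce a Pareto law. In SGD the interactions are signed and each sample has memory.

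**High-dimensional limits.** Paquette et al. [11] derive a Volterra equation for the limiting loss and compute its exponential rate. We use their rate and their embedding in continuous time. Fan and Wang [12] obtain mean-field equations for multi-pass SGD with Poisson sampling noise, and our single-sample equation is of that kind. These limit theorems concern a fixed number of epochs and averaged observables. We need order $\log n$ epochs, relative errors, and events of probability about $1/n$. Even the rate of the loss requires proof on this scale, because typical and mean-square rates can differ [13].

## 2 Preliminaries

**Notation.** Limits are taken as $n\to\infty$ with $\eta>0$ fixed. "W.h.p." means with probability tending to one. An epoch consists of $n$ steps. Let $X$ have rows $x_i^\top$, and let $K=XX^\top$. The normalized residual vector is $\hat r=\sqrt n\,r/\|r\|$. Its entries, in absolute value and decreasing order, are $\hat r_{(1)}\ge\dots\ge\hat r_{(n)}$. We write $\lambda_k(A)$ for the $k$-th largest eigenvalue of $A$, and set $1/\infty=0$.

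**Problem setup.** The labels are $y_i=x_i^\top\theta^*$. The vector $\theta_0-\theta^*$ is nonzero and independent of the inputs.

**Assumption 2.1.** The inputs are i.i.d. $\mathcal N(0,S)$, where $S$ is nonsingular, $\operatorname{tr}S=1$ and $\|S\|\to0$. Also $n/d\to\gamma\in(0,\infty)\setminus\{1\}$. There is a probability measure $\nu$ on $[0,\infty)$, whose restriction to $(0,\infty)$ has support with endpoints $0<\lambda_-<\lambda_+<\infty$, such that w.h.p.:

1. the nonzero eigenvalues of $K$ lie in $[\lambda_--o(1),\lambda_++o(1)]$;
2. the empirical distribution function of the eigenvalues of $K$ is uniformly within $n^{-1/2+o(1)}$ of that of $\nu$.

The assumption implies $\int\lambda\,d\nu=1$ and $\nu((0,\infty))=\min(1,1/\gamma)$.

It holds in the *isotropic case* $S=I/d$, $d=\lfloor n/\gamma\rfloor$. There $\nu$ is the Marchenko–Pastur law, the extreme nonzero eigenvalues converge to $\lambda_\pm=(1\pm\sqrt\gamma)^2$ [17], and the distribution functions differ by $O(n^{-1/2})$ in probability [18].

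## 3 The tail index

The index compares the growth of the whole residual vector with the growth of one residual under an unusual sequence of visits.

**The collective rate.** Following [11], define
$$F(b)=\frac{\eta^2}{2}\int_{\lambda>0}\frac{\lambda^2\,\nu(d\lambda)}{b+\eta\lambda},\qquad 
\beta=\inf\{b>-\eta\lambda_-:F(b)\le1\}.$$
Then $\beta\ge-\eta\lambda_-$ and $F(\beta)\le1$. Since $F(0)=\eta/2$, the sign of $\beta$ is that of $\eta-2$.

**The response of one sample.** Let $\sigma(d\lambda)=\lambda\,\nu(d\lambda)$, a probability measure. In $L^2(\sigma)$, let $e$ be the constant function $1$, let $P$ be the orthogonal projection onto $e$, and let $\Lambda$ be multiplication by $\lambda$. Put $B=\Lambda-P$.

Let $s_1<\dots<s_N$ be the points in $(s,t]$ of a rate-one Poisson process $\Pi$. Define
$$W(s,t)=e^{-\eta B(t-s_N)}(I-\eta P)\cdots(I-\eta P)\,e^{-\eta B(s_1-s)},\qquad \rho(s,t)=\langle e,W(s,t)e\rangle .$$
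If there are no points, $W(s,t)=e^{-\eta B(t-s)}$. Each factor $I-\eta P$ represents a visit to the sample. Between visits, $B$ represents the average effect of the other samples.

**Lemma 3.1.** *For every $p\ge1$, the following limit exists and is finite:*
$$\Psi(p):=\lim_{t\to\infty}\frac1t\log\mathbb E|\rho(0,t)|^p=\sup_{t>0}\frac1t\log\mathbb E|\rho(0,t)|^p .$$

By Hölder's inequality, $\Psi$ is convex and $\Psi(p)/p$ is nondecreasing.

**Definition 3.2 (Tail index).** $\kappa=\sup\{p\ge1:\Psi(p)\le p\beta\}$.

The index depends only on $\nu$ and $\eta$. The supremum in Lemma 3.1 gives
$$\|\rho(s,t)\|_{L^p}\le e^{\beta(t-s)}\qquad(1\le p<\kappa).\tag{2}$$

**Theorem 3.3 (Phase diagram).** *Suppose Assumption 2.1 holds.*

*(a) We always have $\kappa>2$.*

*(b) The index is finite or infinite as follows.*

| | $\eta<2$ | $\eta=2$ | $\eta>2$ |
|---|---|---|---|
| $\gamma<1$ | finite | infinite | finite |
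| $\gamma>1$ | infinite | infinite | finite |

*If $\gamma<1$ and $\eta<2$, then $\kappa\le1/|\beta|$.*

*(c) In the isotropic case, $\kappa\to2$ as $\gamma\to0$ with $\eta\neq2$ fixed, and $\kappa\to\infty$ as $\eta\to0$ with $\gamma$ fixed.*

The proofs are in Appendix A. Two mechanisms lie behind the table. When $n<d$, each input has a component orthogonal to all other inputs. The error in that component stays frozen until the sample is visited, so neglected samples fall behind as the loss decreases. When $\eta>2$, every visit overshoots, and frequently visited samples run ahead.

For a numerical example, take the isotropic case with $\gamma=1/8$ and $\eta=1$. Here $\sigma$ is a semicircle law, and $m=\int(\lambda-z)^{-1}d\sigma$ satisfies $z=1+\gamma-\gamma m-1/m$, with $0<m<\gamma^{-1/2}$ for $z<\lambda_-$. The equation $F(-z)=1$ becomes $zm=1$. Hence $\beta=-(9+\sqrt{17})/32$, and $2<\kappa<2.44$.

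## 4 The power law of the residuals

For a constant $C\ge0$, let $\theta^{[C]}$ be the SGD iterate at an independent, uniformly chosen step of epoch $\lfloor C\log n\rfloor$, with epochs numbered from zero.

**Theorem 4.1 (Residuals of SGD).** *Suppose Assumption 2.1 holds, and fix $\epsilon>0$.*

*(a) For every $C\ge0$, w.h.p. at $\theta=\theta^{[C]}$,*
$$n^{2\beta C-\epsilon}\le\frac{\mathcal L(\theta)}{\mathcal L(\theta_0)}\le n^{2\beta C+\epsilon},\qquad
\hat r_{(k)}\le n^{\epsilon}\Big(\frac nk\Big)^{1/\kappa}\quad\text{for all }k\le n.$$

*(b) There is $C_0=C_0(\epsilon,\eta,\nu)$ such that, for every $C\ge C_0$, w.h.p. at $\theta^{[C]}$,*
$$\hat r_{(k)}\ge n^{-\epsilon}\Big(\frac nk\Big)^{1/\kappa}\quad\text{for all }k\le n^{1-\epsilon}.$$

The proof is in Appendix B. For finite $\kappa$, the theorem says that a fraction of about $x^{-\kappa}$ of the normalized residuals exceed $x$, on all polynomial scales up to $x=n^{1/\kappa}$. Since $\|x_i\|=1+o(1)$ uniformly, the norms of the per-sample gradients obey the same law.

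The logarithmic time scale is necessary: after $o(\log n)$ epochs, $\hat r_{(1)}=n^{o(1)}$ (Appendix B.2). For $\eta<2$, it is also the time needed to reduce the loss by a fixed power of $n$. Full-batch training behaves differently.

**Proposition 4.2 (Residuals of GD).** *At any deterministic iteration of GD, $\hat r$ is uniform on the sphere of radius $\sqrt n$. In particular, $\hat r_{(1)}^2=(2+o(1))\log n$ w.h.p.*

*Proof.* The residual after $m$ steps is $(I-\eta K/n)^mX(\theta_0-\theta^*)$. For an orthogonal matrix $O$, replacing $X$ by $OX$ preserves the law of the data and multiplies this vector by $O$. ∎

## 5 Directional alignment along the trajectory

Let $u_1,\dots,u_{\min(n,d)}$ be the eigenvectors of $G$ with nonzero eigenvalues. Suprema below are over $v$ with $v^\top Gv>0$.

**Theorem 5.1 (Noise geometry of SGD).** *Suppose Assumption 2.1 holds, and fix $\epsilon>0$. For every sufficiently large constant $C$, the following hold w.h.p. at $\theta=\theta^{[C]}$.*

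*(a) In the worst direction,*
$$n^{2/\kappa-\epsilon}\le\sup_vg(\theta;v)\le n^{2/\kappa+\epsilon}.$$

*(b) If $\gamma<1$, then for all $k\le n^{1-\epsilon}$,*
$$n^{-\epsilon}\Big(\frac nk\Big)^{2/\kappa}\le\frac{\lambda_k(\Sigma(\theta))}{2\mathcal L(\theta)\lambda_k(G)}\le n^{\epsilon}\Big(\frac nk\Big)^{2/\kappa}.$$

*(c) Along the eigen-directions, $\frac1n\sum_k\big(g(\theta;u_k)-1\big)^2\le\epsilon$.*

The proof is in Appendix C. Centering the stochastic gradient changes $g$ by at most $1$, because $\nabla\mathcal L\nabla\mathcal L^\top\preceq2\mathcal LG$. The polynomial growth in (a) therefore also holds for the centered noise.

For convergent SGD, part (a) gives a sharp threshold at $n=d$. With any fixed ratio $\gamma>1$, no direction carries more than an arbitrarily small power of $n$ times the predicted noise. With any $\gamma<1$, some direction carries polynomially more. Part (c) shows that this failure is invisible along almost all eigenvectors of the Hessian, which are the directions tested in [1].

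## 6 Concluding remark

Gaussian inputs and noiseless labels suffice for SGD to generate heavy-tailed gradient noise. Whether it does so during convergence is decided by over-parameterization. Because $\kappa>2$, no single sample carries a fixed fraction of the loss.

Our results concern single-sample SGD with replacement over order $\log n$ epochs. They determine exponents rather than constants, and they characterize $\kappa$ without giving a closed form. It would be useful to extend them to longer runs, to random reshuffling, and to networks whose features change during training.

---

# Appendix

## A Proofs of Section 3

We have $\|W(s,t)\|\le e^{c(t-s+N)}$ for a constant $c$. Thus every moment of $\|W(s,t)\|$ is finite and grows at most exponentially in $t-s$.

### A.1 Proof of Lemma 3.1

We use a reflection argument in the spirit of [16]. Fix $p\ge1$ and a unit vector $u$. Put
$$Z=\langle u,W(0,t)u\rangle,\qquad \varphi_u(t)=\mathbb E|Z|^p,\qquad \overline W=\mathbb E\big[|Z|^{p-1}\operatorname{sgn}(Z)\,W(0,t)\big].$$
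Reversing $\Pi$ on $[0,t]$ preserves its law, replaces $W(0,t)$ by its adjoint, and fixes $Z$. Hence $\overline W$ is self-adjoint.

Let $k$ be even, and let $Z_1,\dots,Z_k$ be the copies of $Z$ on consecutive intervals of length $t$. Jensen's inequality for the spectral measure of $\overline W$, independence, and Hölder's inequality give
$$\varphi_u(t)^k\le\langle u,\overline W^ku\rangle
=\mathbb E\Big[\langle u,W(0,kt)u\rangle\prod_j|Z_j|^{p-1}\operatorname{sgn}Z_j\Big]
\le\varphi_u(kt)^{1/p}\varphi_u(t)^{k(p-1)/p}.$$
The function $\varphi_u$ is continuous. It is positive because $Z>0$ when $\Pi$ has no point in $(0,t]$. Therefore
$$\varphi_u(kt)\ge\varphi_u(t)^k\qquad(k\text{ even}).\tag{3}$$
Given $t_0>0$, write each large $T$ as $kt$, with $k$ even and $t\to t_0$. Then $\liminf_T T^{-1}\log\varphi_e(T)\ge t_0^{-1}\log\varphi_e(t_0)$. Taking the supremum over $t_0$ proves the lemma. ∎

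### A.2 The single-sample equation

Let $M(t)=\Pi((0,t])-t$ and $h(t)=\int e^{-\eta\lambda t}\sigma(d\lambda)$. All processes below are right-continuous with left limits. We use the pathwise notation
$$(a*\phi\,dM)(t)=\int_{(0,t]}a(t-s)\,\phi(s-)\,dM(s).$$

**Lemma A.1.** *The function $\rho=\rho(0,\cdot)$ satisfies $\rho=h-\eta\,h*\rho\,dM$. For any $f$, the unique solution of $\phi=f-\eta\,h*\phi\,dM$ is*
$$\phi(t)=f(t)-\eta\int_{(0,t]}\rho(s,t)f(s-)\,dM(s).\tag{4}$$
*With $f$ fixed, adding a new point $s<t$ to $\Pi$ changes $\phi(t)$ by $-\eta\,\phi(s-)\rho(s,t)$.*

*Proof.* The vector $y=W(0,\cdot)e$ satisfies $dy=-\eta\Lambda y\,dt-\eta Py(t-)\,dM$. Duhamel's formula gives the first claim.

For the second, put $y(t)=-\eta\int_{(0,t]}e^{-\eta\Lambda(t-s)}e\,\phi(s-)\,dM(s)$. The equation says $\phi=f+\langle e,y\rangle$. Equivalently, $y(0)=0$ and $\dot y=-\eta By+\eta fe$ between points, while at a point $s$,
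$$y(s)=(I-\eta P)y(s-)-\eta f(s-)e.$$
Solving this linear system gives uniqueness and (4). An added point changes $y(s)$ by $-\eta\phi(s-)e$, and the change is then propagated by $W(s,t)$. ∎

### A.3 Proof of Theorem 3.3

**Step I: $\kappa>2$.** Let $\tilde h(t)=e^{-\beta t}h(t)$, so $0\le\tilde h\le1$. By Cauchy–Schwarz,
$$h(t)^2\le\int\lambda^2e^{-2\eta\lambda t}\nu(d\lambda).$$
The inequality is strict for small $t$, since $\nu$ is not a point mass. Integrating gives $\eta^2\|\tilde h\|_2^2<F(\beta)\le1$.

Consider the operator
$$(\mathcal T\phi)(t)=\eta\int_{(0,t)}\tilde h(t-s)\phi(s)\,dM(s)$$
on $L^p(\Omega\times\mathbb R_+)$ with the predictable $\sigma$-field. The Itô isometry gives $\|\mathcal T\|_{2\to2}\le\eta\|\tilde h\|_2<1$. Lemma D.1 and Young's convolution inequality give, for $p\ge2$,
$$\|\mathcal T\|_{p\to p}\le c_p\,\eta\big(\|\tilde h\|_2+\|\tilde h\|_p\big)<\infty.\tag{5}$$
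By Riesz–Thorin interpolation between $2$ and $4$, we have $\|\mathcal T\|_{p\to p}<1$ for some $p>2$.

By Lemma A.1, $\tilde\rho(t)=e^{-\beta t}\rho(0,t-)$ solves $\tilde\rho=\tilde h-\mathcal T\tilde\rho$. On any bounded time interval its $L^p$ norm is finite, and hence at most $\|\tilde h\|_p/(1-\|\mathcal T\|_{p\to p})$. Thus $\int_0^\infty e^{-p\beta t}\,\mathbb E|\rho(0,t)|^p\,dt<\infty$, which forces $\Psi(p)\le p\beta$.

**Step II: the infinite cases.** For $z<\lambda_-$, we have $B\succeq z$ if and only if $\int(\lambda-z)^{-1}d\sigma\le1$. Since $\int\lambda^{-1}d\sigma=\min(1,1/\gamma)$, always $B\succeq0$. If $\eta=2$, it follows that $\|W\|\le1$. As $\beta=0$, we obtain $\kappa=\infty$.

Suppose $\gamma>1$. Put $A=X^\top X$ and $A'=A-x_1x_1^\top$. A unit bottom eigenvector $w$ of $A'$ is independent of $x_1$, so $\mathbb E(x_1^\top w)^2\le\|S\|\to0$. Therefore, w.h.p.,
$$\lambda_{\min}(A')\ge\lambda_{\min}(A)-(x_1^\top w)^2\ge\lambda_--o(1).$$
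For fixed $z<\lambda_-$, this implies $x_1^\top(A-z)^{-1}x_1\le1$. By (9) below, the left side converges to $\int(\lambda-z)^{-1}d\sigma$. Hence $B\succeq\lambda_-$. For $\eta\le2$, we conclude that $\|W(0,t)\|\le e^{-\eta\lambda_-t}\le e^{\beta t}$, so $\kappa=\infty$.

**Step III: the finite cases.** Conditioning on the number of points gives $\varphi_u(t)=1+t\,a_u+o(t)$ as $t\to0$, where
$$a_u=|1-\eta\langle e,u\rangle^2|^p-1-p\eta\langle u,Bu\rangle .$$
By (3), $\varphi_u(T)\ge e^{Ta_u}$ for every $T$. Choose $u$ proportional to $e^{-\eta BL}e$, with $L\ge0$. Requiring no points in the first and last $L$ units of time gives $\varphi_e(T+2L)\ge c_L\varphi_u(T)$ with $c_L>0$. Thus $\Psi(p)\ge a_u$.

With $L=0$, this bound grows exponentially in $p$ when $\eta>2$. Hence $\kappa<\infty$ in that case.

If $\gamma<1$, the kernel of $B$ is spanned by the function $1/\lambda$. As $L\to\infty$, $u$ converges to the corresponding unit vector, so
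$$\Psi(p)\ge|1-\eta\alpha|^p-1,\qquad \alpha=\Big(\int\lambda^{-1}d\nu\Big)^{-1}.\tag{6}$$
In particular, $\Psi(p)\ge-1$. For $\eta<2$ we have $\beta<0$, so $\kappa\le1/|\beta|$.

**Step IV: the isotropic limits.** As $\gamma\to0$, we have $\alpha\to1$ and $\beta\to((1-\eta)^2-1)/2$. For $\eta\ne2$, the function $(|1-\eta|^p-1)/p$ is strictly increasing in $p$. Thus (6) gives $\Psi(p)>p\beta$ for each fixed $p>2$ and all small $\gamma$. This proves $\kappa\to2$.

For fixed $\gamma$, the square-root edge of $\sigma$ gives $\tilde h(t)\le\min\{1,c(\eta t)^{-3/2}\}$. The right side of (5) therefore tends to zero as $\eta\to0$, for each fixed $p$. The argument of Step I then gives $\kappa\ge p$. ∎

### A.4 Large responses

**Lemma A.2.** *Suppose $p>\kappa$ and $\Psi$ is differentiable at $p$. There is $b>0$ such that, for all large $T$,*
$$\mathbb P\big(e^{-\beta T}|\rho(0,T)|\ge e^{bT}\big)\ge e^{-pbT}.$$

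*Proof.* Let $\psi(x)=\Psi(x)-x\beta$. Since $\psi(2)\le0<\psi(p)$, convexity gives $\psi'(p)>0$. Put $Y_T=T^{-1}\log|\rho(0,T)|-\beta$.

Under the law tilted by $e^{pTY_T}$, the mean of $e^{xTY_T}$ is $\exp\{T(\psi(p+x)-\psi(p))+o(T)\}$ for small $|x|$. Chernoff's bound shows that $Y_T\to\psi'(p)$ in probability under this law. Undoing the tilt gives, for every $\zeta>0$,
$$\mathbb P\big(|Y_T-\psi'(p)|\le\zeta\big)\ge\exp\{T(\psi(p)-p\psi'(p)-p\zeta)-o(T)\}.$$
Choose $\zeta<\min\{\psi'(p),\psi(p)/(2p)\}$ and $b=\psi'(p)-\zeta$. ∎

## B Proofs of Section 4

Give each sample an independent rate-one Poisson clock $\Pi_i$, and perform step (1) on that sample whenever its clock rings. Define $M_i$ and $\rho_i$ from $\Pi_i$ as above.

It suffices to prove Theorem 4.1 at an arbitrary deterministic time $t=C\log n+O(1)$. Indeed, the result then holds at a uniform time in $[\ell,\ell+1]$, where $\ell=\lfloor C\log n\rfloor$. The number of rings by that time is independent of the sequence of iterates. It equals $m$ with probability $n^{-1}\mathbb P(\Gamma_{m+1}\in[n\ell,n\ell+n])$, where $\Gamma_{m+1}$ is a sum of $m+1$ standard exponential variables. Since $\sqrt{n\log n}=o(n)$, this law is within $o(1)$ in total variation of the uniform law on epoch $\ell$.

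Normalize $\|r(0)\|^2=n$. All times $s$ lie in $[0,t]$, and we write $\tilde\phi(s)=e^{-\beta s}\phi(s)$. Factors $n^{o(1)}$ are deterministic and uniform in times, indices and subsets of indices.

Let $e_j$ denote the coordinate vectors, and put $H(s)=Ke^{-\eta Ks}$ and $D(s)=H(s)-h(s)I$. The residuals solve $dr=-\eta Kr\,ds-\eta\sum_jKe_j\,r_j(s-)\,dM_j$. Hence
$$r_i=f_i-\eta\sum_jD_{ij}*r_j\,dM_j-\eta\,h*r_i\,dM_i,\qquad f(s)=e^{-\eta Ks}r(0).\tag{7}$$

### B.1 Three lemmas

**Lemma B.1.** *W.h.p., for all $i,j$ and $s$,*
$$|D_{ij}(s)|\le n^{-1/2+o(1)}e^{\beta s},\qquad |f_i(s)|\le n^{o(1)}e^{\beta s}.\tag{8}$$
*For every fixed continuous function $\chi$, in probability,*
$$\max_i\Big|\chi(K)_{ii}-\int\chi\,d\nu\Big|\to0.\tag{9}$$

*Proof.* Let $O$ be an independent Haar orthogonal matrix. The pair $(K,r(0))$ has the same law as $(OKO^\top,Or(0))$. For a fixed symmetric $A$ and vector $x$, Lemma D.3 and polarization give
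$$\big|(OAO^\top)_{ij}-\delta_{ij}\operatorname{tr}A/n\big|\le\|A\|n^{-1/2}\log n,\qquad |(Ox)_i|\le\|x\|n^{-1/2}\log n,$$
except with probability $O(e^{-c\log^2n})$. This proves (9).

Since $\beta\ge-\eta\lambda_-$ and $r(0)$ lies in the range of $K$, Assumption 2.1 gives $\|\tilde H(s)\|\le n^{o(1)}$ and $\|\tilde f(s)\|\le n^{1/2+o(1)}$. The same bounds hold for their time derivatives. We may therefore apply the concentration bounds on a time grid of mesh $1/n$ and extend them to all $s$.

Finally, restrict $\lambda e^{-\eta\lambda s}$ to $[\lambda_--o(1),\lambda_++o(1)]$ and extend it by zero. Its total variation is at most $n^{o(1)}e^{\beta s}$. Integration by parts and Assumption 2.1 give $|\operatorname{tr}H(s)/n-h(s)|\le n^{-1/2+o(1)}e^{\beta s}$. ∎

For the rest of this appendix, we condition on data satisfying these bounds and the spectral bounds of Assumption 2.1.

**Lemma B.2.** *For each $\zeta>0$ there is a quadratic form $\Phi$, comparable to $\|\cdot\|^2$ with constants independent of $n$, with the following property. Suppose $x$ lies in the range of $K$ and*
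$$dx=-\eta Kx\,ds-\eta\sum_jKe_j\,u_j(s-)\,dM_j$$
*for an adapted process $u$. Then the drift of $\Phi(x)$ is within $(\zeta+o(1))\Phi(x)$ of*
$$2\beta\Phi(x)-\|x\|^2+(1+o(1))\|u\|^2 .$$

*Proof.* We first find a positive continuous function $q$ on $[\lambda_-,\lambda_+]$ such that
$$\eta^2\int\lambda^2q\,d\nu=1,\qquad |1/q(\lambda)-2(\beta+\eta\lambda)|\le\zeta .$$
If $\beta>-\eta\lambda_-$, then $F(\beta)=1$, and we take $1/q=2(\beta+\eta\lambda)$. Otherwise, take $1/q=(2(\beta+\eta\lambda)-\zeta)_++\zeta'$. The normalizing expression is at most $F(\beta)\le1$ when $\zeta'=\zeta$, and it diverges as $\zeta'\downarrow0$. Some $\zeta'\in(0,\zeta]$ therefore works.

Extend $q$ continuously by constants, and set $\Phi(x)=x^\top q(K)x$. Its drift is
$$-2\eta\,x^\top Kq(K)x+\eta^2\sum_ju_j^2\,(K^2q(K))_{jj}.$$
The second term is $(1+o(1))\|u\|^2$ by (9). For the first, use $|1-2\eta\lambda q-2\beta q|\le\zeta q$. ∎

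For a scalar process $\phi$, write $\phi\prec a$ if $\sup_s\|\tilde\phi(s)\|_{L^p}\le n^{o(1)}a$ for every fixed $p\in[2,\kappa)$.

**Lemma B.3.** *Let $\xi_0$ and $u$ be adapted, with $\xi_0\prec a$ and $\|u\|\prec a\sqrt n$. Then the solution of*
$$\phi=\xi_0-\eta\sum_jD_{ij}*u_j\,dM_j-\eta\,h*\phi\,dM_i$$
*satisfies $\phi\prec a$.*

*Proof.* Let $\xi$ be the sum of the first two terms on the right. By (8),
$$\Big(\sum_jD_{ij}(s-s')^2u_j(s')^2\Big)^{1/2}\le n^{-1/2+o(1)}e^{\beta s}\|\tilde u(s')\|.$$
Since $t=O(\log n)$, Lemma D.1 gives $\xi\prec a$.

Fix $2\le p<p_1<\kappa$, and let $|dM_i|=\Pi_i(ds')+ds'$. By (4) and Hölder's inequality,
$$|\phi(s)-\xi(s)|\le\eta\,\big(\Pi_i((0,s])+s\big)^{1-1/p_1}V^{1/p_1},\qquad V=\int_{(0,s]}|\rho_i(s',s)\xi(s'-)|^{p_1}|dM_i|.$$
The factor $\xi(s'-)$ depends on the clocks strictly before $s'$, and $\rho_i(s',s)$ on one clock strictly after $s'$. Lemma D.2 and (2) therefore give
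$$\mathbb EV=2\int_0^s\mathbb E|\rho(s',s)|^{p_1}\,\mathbb E|\xi(s')|^{p_1}\,ds'\le n^{o(1)}a^{p_1}e^{p_1\beta s}.$$
Every fixed moment of $\Pi_i((0,s])+s$ is at most $n^{o(1)}$. Another application of Hölder's inequality finishes the proof. ∎

### B.2 Proof of Theorem 4.1(a)

**Step I: upper bound on the loss.** Apply Lemma B.2 with $x=u=r$. For large $n$, the drift of $\Phi(r)$ is within $2\zeta\Phi(r)$ of $2\beta\Phi(r)$. Hence $e^{-2(\beta+\zeta)s}\Phi(r(s))$ is a nonnegative supermartingale. As $\zeta$ is arbitrary, the maximal inequality provides a sequence $\omega_n=n^{o(1)}$ such that
$$\tau=\inf\{s:\|\tilde r(s)\|>\omega_n\sqrt n\}$$
exceeds $t$ w.h.p.

**Step II: individual residuals.** Apply Lemma B.3 with $\xi_0=f_i$ and $u=r\mathbf 1_{[0,\tau)}$. By (7), the solution agrees with $r_i$ before $\tau$. Thus
$$r_i\mathbf 1_{[0,\tau)}\prec1\qquad\text{uniformly in }i.\tag{10}$$

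**Step III: lower bound on the loss.** Fix $p\in(2,\kappa)$, using Theorem 3.3(a). The process $Z_s=e^{-2(\beta-\zeta)s}\Phi(r(s))$ has nonnegative drift, so $Z_s\ge Z_0+N_s$, where $N$ is its martingale part. A ring of clock $i$ changes $\Phi(r)$ by
$$-2\eta r_i(Kq(K)r)_i+\eta^2r_i^2(K^2q(K))_{ii}.$$
The squares of these changes sum to at most $c\|r\|_\infty^2\|r\|^2$. By (10), $\mathbb E[\|\tilde r(s)\|_\infty^2;\,s<\tau]\le n^{2/p+o(1)}$. Consequently,
$$\mathbb EN_{t\wedge\tau}^2\le n^{1+2/p+4\zeta C+o(1)}=o(n^2)$$
for small $\zeta$. Since $Z_0$ is of order $n$, Doob's inequality gives $\inf_sZ_s\ge Z_0/2$ w.h.p. Letting $\zeta\downarrow0$ and using Step I, we obtain w.h.p.
$$\|\tilde r(s)\|^2=n^{1+o(1)}\qquad\text{for all }s\le t.\tag{11}$$
This proves the assertion about the loss.

**Step IV: order statistics.** By (10), (11) and Markov's inequality, w.h.p. $\sum_i|\hat r_i(t)|^p\le n^{1+o(1)}$. Hence $\hat r_{(k)}\le n^{o(1)}(n/k)^{1/p}$ for all $k$. Choose $p<\kappa$ with $1/p<1/\kappa+\epsilon$. ∎

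If $t=o(\log n)$, then (2) holds up to a factor $n^{o(1)}$ for every $p$. The same proof then gives $\hat r_{(1)}=n^{o(1)}$.

### B.3 Decoupling a subset of the samples

For a nonempty $\mathcal I\subset[n]$, switch off the sampling noise of the indices in $\mathcal I$:
$$dr^{\mathcal I}=-\eta Kr^{\mathcal I}ds-\eta\sum_{j\notin\mathcal I}Ke_j\,r^{\mathcal I}_j(s-)\,dM_j,\qquad r^{\mathcal I}(0)=r(0).$$
For $i\in\mathcal I$, restore only the sample's own noise by defining
$$\phi_i=r_i^{\mathcal I}-\eta\,h*\phi_i\,dM_i.\tag{12}$$
Given the clocks outside $\mathcal I$, each $\phi_i$ is a function of $\Pi_i$ alone. These processes are therefore conditionally independent.

**Lemma B.4.** *There are processes $E_i\prec\sqrt{|\mathcal I|/n}$ such that, w.h.p., $r_i-\phi_i=E_i$ on $[0,t]$ for all $i\in\mathcal I$. The bounds are uniform in $\mathcal I$.*

*Proof.* The difference $z=r-r^{\mathcal I}$ satisfies the equation in Lemma B.2, with $u_j=z_j$ outside $\mathcal I$ and $u_j=r_j$ on $\mathcal I$. Write $r_{\mathcal I}=(r_j)_{j\in\mathcal I}$. The drift of $\Phi(z)$ is at most $2(\beta+\zeta)\Phi(z)+2\|r_{\mathcal I}\|^2$.

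By (10) and Minkowski's inequality, $\|r_{\mathcal I}\|\mathbf 1_{[0,\tau)}\prec\sqrt{|\mathcal I|}$. Since $z(0)=0$, the mean of $e^{-2(\beta+\zeta)s}\Phi(z(s))$ at any stopping time bounded by $t\wedge\tau$ is at most $n^{o(1)}|\mathcal I|$. As $\zeta$ is arbitrary, there is $\omega_n'=n^{o(1)}$ such that
$$\tau'=\tau\wedge\inf\{s:\|\tilde z(s)\|>\omega'_n\sqrt{|\mathcal I|}\}$$
exceeds $t$ w.h.p. Moreover, $\|u\|\mathbf 1_{[0,\tau')}\prec\sqrt{|\mathcal I|}$.

We have $z_i=-\eta\sum_jH_{ij}*u_j\,dM_j$. For $i\in\mathcal I$, subtracting (12) gives
$$r_i-\phi_i=-\eta\sum_jD_{ij}*u_j\,dM_j-\eta\,h*(r_i-\phi_i)\,dM_i .$$
Define $E_i$ by this equation with $u\mathbf 1_{[0,\tau')}$ in place of $u$, and apply Lemma B.3. ∎

### B.4 Proof of Theorem 4.1(b)

We use the following consequence of Hölder's inequality, valid on any probability space for $p>2$:
$$\mathbb EU^2\le x^2+(\mathbb E|U|^p)^{2/p}\,\mathbb P(|U|\ge x)^{1-2/p}.\tag{13}$$
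Applied to the entries of $\hat r(t)$, it shows that w.h.p. at least $n^{1-o(1)}$ of them have absolute value at least $1/2$. This settles the case $\kappa=\infty$.

Suppose $\kappa<\infty$, and fix a small $\delta>0$. Choose $2<p'<\kappa<p$ such that $p-p'\le\delta$ and $\Psi$ is differentiable at $p$. Take $b$ from Lemma A.2, assume $C\ge1/b$, and put $\zeta=\delta/(10p)$. Fix $a>0$ with $ap\le1-2\delta$; in particular, $a<1/2$. We will show that w.h.p.
$$\#\{i:|\hat r_i(t)|\ge n^{a-\delta}\}\ge n^{1-ap-2\delta}.\tag{14}$$

Let $T=(a/b)\log n$ and $J=[t-T-1,\,t-T]\subset[0,t]$. By Lemma A.2,
$$\mathbb P\big(e^{-\beta(t-s)}|\rho_i(s,t)|\ge n^a\big)\ge c\,n^{-ap}\qquad(s\in J).\tag{15}$$
Include each index in $\mathcal I$ with probability $n^{-\delta}$, independently of everything else. W.h.p., $1\le|\mathcal I|\le2n^{1-\delta}$. Given such a set, Lemma B.4 applies with $E_i\prec n^{-\delta/2}$.

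**Step I: many residuals are not small during $J$.** Apply (13), with exponent $p'$, to $\tilde r_i(s)$ under the uniform measure on $[n]\times J$. By (10) and (11), w.h.p.
$$\sum_i\int_J\mathbf 1\{|\tilde r_i(s)|\ge2n^{-\zeta}\}\,ds\ge n^{1-o(1)}.$$
The summands lie in $[0,1]$ and are independent of $\mathcal I$. By Chebyshev's inequality, their sum over $\mathcal I$ is w.h.p. at least $n^{1-\delta-o(1)}$.

By Markov's inequality, the pairs $(i,s)\in\mathcal I\times J$ with $|\tilde E_i(s)|>n^{-\zeta}$ have total measure at most $n^{1-2\delta+2\zeta+o(1)}$ w.h.p. This is negligible. Hence w.h.p.
$$Y:=\sum_{i\in\mathcal I}\int_J\mathbf 1\{|\tilde\phi_i(s)|\ge n^{-\zeta}\}\,ds\ge2n^{1-\delta-\zeta}.$$
Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $\mathcal I$ and all clocks outside it. Since $Y\ge0$, it follows that $\mathbb E'Y\ge n^{1-\delta-\zeta}$ w.h.p.

**Step II: large responses cannot all cancel.** Let $A_i=\{|\tilde\phi_i(t)|\ge2n^{a-2\zeta}\}$. Let $A_i^{+s}$ be the same event after adding the point $s$ to $\Pi_i$.

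Suppose $|\tilde\phi_i(s-)|\ge n^{-\zeta}$ and the event in (15) occurs. By Lemma A.1, adding $s$ changes $\tilde\phi_i(t)$ by at least $\eta n^{a-\zeta}$ in absolute value. For large $n$, at least one of $A_i$ and $A_i^{+s}$ must then occur. The two conditions concern $\Pi_i$ before and after $s$, so they are independent under $\mathbb P'$. Integrating over $J$ gives
$$\mathbb P'(A_i)+\int_J\mathbb P'(A_i^{+s})\,ds\ge c\,n^{-ap}\int_J\mathbb P'\big(|\tilde\phi_i(s)|\ge n^{-\zeta}\big)\,ds .$$
By Lemma D.2 and the Poisson tail bound, the integral on the left satisfies
$$\int_J\mathbb P'(A_i^{+s})\,ds=\mathbb E'[\Pi_i(J)\mathbf 1_{A_i}]\le\mathbb P'(A_i)\log n+o(1/n).$$
Summing over $\mathcal I$ and using Step I, we obtain w.h.p.
$$\sum_{i\in\mathcal I}\mathbb P'(A_i)\ge n^{1-\delta-ap-\zeta-o(1)}\to\infty .$$
The events $A_i$ are conditionally independent. By Chebyshev's inequality, w.h.p. at least $n^{1-\delta-ap-2\zeta}\ge n^{1-ap-1.1\delta}$ of them occur.

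**Step III: return to SGD.** By Markov's inequality with exponent $p'$, the number of $i\in\mathcal I$ with $|\tilde E_i(t)|>n^{a-2\zeta}$ is w.h.p. at most
$$n^{1-\delta-p'(a-2\zeta+\delta/2)+o(1)}\le n^{1-ap-1.3\delta+o(1)}.$$
Here we used $a(p-p')\le\delta/2$, $2\zeta p'\le\delta/5$ and $p'>2$. After discarding these indices, Step II leaves at least $n^{1-ap-2\delta}$ indices with $|\tilde r_i(t)|\ge n^{a-2\zeta}$. Together with (11), this proves (14).

**Step IV: all ranks.** Apply (14) to the finitely many positive multiples $a$ of $\delta/p$ with $ap\le1-2\delta$. Given $k=n^x\le n^{1-3\delta}$, choose the largest such $a$ with $ap\le1-x-2\delta$. Then $a\ge(1-x-3\delta)/p$, so
$$\hat r_{(k)}\ge n^{a-\delta}\ge n^{(1-x)/\kappa-4\delta}.$$
Taking $\delta\le\epsilon/4$ and $C_0=1/b$ completes the proof. ∎

## C Proofs of Section 5

**Proof of Theorem 5.1.** (a) Directly from the definition,
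$$g(\theta;v)=\sum_i\hat r_i^2\,\frac{(Xv)_i^2}{\|Xv\|^2}\le\hat r_{(1)}^2 .$$
Taking $v=x_i$ gives $g\ge\hat r_i^2K_{ii}^2/(K^2)_{ii}\ge c\,\hat r_i^2$, by (9). Thus $\sup_vg$ is comparable to $\hat r_{(1)}^2$. Apply Theorem 4.1 with $\epsilon/3$.

(b) We have $\Sigma=\frac{2\mathcal L}{n}X^\top\operatorname{diag}(\hat r_i^2)X$. For $\gamma<1$, all $n$ singular values of $X$ lie between two positive constants. By the min–max principle, $\lambda_k(\Sigma)$ is comparable to $2\mathcal L\,\hat r_{(k)}^2/n$, while $\lambda_k(G)$ is comparable to $1/n$. Apply Theorem 4.1 again.

(c) We may choose the eigenvector matrix $U$ of $K$ to be Haar distributed. Put $\pi_i=\hat r_i^2/n$, so that $\sum_i\pi_i=1$ and $g(\theta;u_k)=\sum_i\pi_i\,nU_{ik}^2$. Extending the sum to all columns of $U$ gives
$$\frac1n\sum_k(g(\theta;u_k)-1)^2\le\sum_{i,j}\pi_i\pi_jQ_{ij},\qquad Q_{ij}=n\sum_{k=1}^nU_{ik}^2U_{jk}^2-1 .$$
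By Lemma D.3, w.h.p. $nU_{ik}^2\le\log^2n$ for all $i,k$. Hence $Q_{ii}\le\log^2n$.

For $j\ne i$, given row $i$, row $j$ is uniform on the unit sphere of its orthogonal complement. Apply Lemma D.3 to the quadratic form $\operatorname{diag}(nU_{ik}^2)_k$, which has trace $n$ and norm at most $\log^2n$. A union bound gives $\max_{i\ne j}|Q_{ij}|=o(1)$ w.h.p.

Finally, Theorem 4.1(a) and $\kappa>2$ give $\max_i\pi_i\le n^{-c}$ for some $c>0$. The displayed sum is therefore at most $n^{-c}\log^2n+o(1)$. ∎

## D Useful inequalities and identities

**Lemma D.1 (Kunita's inequality [19, Theorem 4.4.23]).** *Let $M_j$ be independent compensated rate-one Poisson processes, and let $v_j$ be predictable. For $p\ge2$, with $c_p$ depending only on $p$,*
$$\mathbb E\Big|\sum_j\int_0^tv_j\,dM_j\Big|^p\le c_p\,\mathbb E\Big(\int_0^t\sum_j|v_j|^2ds\Big)^{p/2}+c_p\,\mathbb E\int_0^t\sum_j|v_j|^pds .$$
*In particular, the left side is at most $c_p(t^{p/2}+t)\sup_{s\le t}\mathbb E\|v(s)\|^p$.*

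**Lemma D.2 (Mecke's formula [20, Theorem 4.1]).** *For a rate-one Poisson process $\Pi$ and a nonnegative measurable $f$,*
$$\mathbb E\sum_{s\in\Pi}f(s,\Pi)=\int\mathbb Ef(s,\Pi\cup\{s\})\,ds .$$

**Lemma D.3 (Concentration on the sphere [21, Theorem 5.1.4]).** *If $x$ is uniform on the unit sphere of $\mathbb R^m$ and $f$ is $L$-Lipschitz, then $\mathbb P(|f(x)-\mathbb Ef(x)|>Ly)\le2e^{-cmy^2}$ for all $y>0$, where $c>0$ is an absolute constant.*
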